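# A Nearly Tight Gradient Lower Bound for Randomized Parallel Algorithms in Positive Quantum Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vasconcelos et al. showed that Optimistic Matrix Multiplicative Weights Update (OMMWU) finds an additive $\epsilon$-Nash equilibrium of a $d$-qubit zero-sum game in $O(d/\epsilon)$ gradient calls. For a positive semidefinite payoff observable and *relative* error $\epsilon$, their bound becomes $O(dW/\epsilon)$, where the width $W$ bounds the ratio of the largest expected payoff to the value. In classical games the factor $W$ can be removed. We show that in quantum games it can be reduced to $\sqrt W$ and no further. Every randomized algorithm that sees the game only through exact gradient calls, $q$ per round, needs $\Omega(\sqrt W/\epsilon)$ rounds. This holds for $\epsilon\le 1/16$, $W\ge C$ and $d\ge C\log(qW/\epsilon)$, where $C$ is an absolute constant. A deterministic sequential algorithm matches the bound up to factors polynomial in $d$ and $\log(W/\epsilon)$. In particular, without a width bound, relative error $1/16$ requires $2^{\Omega(d)}$ rounds, even with $2^{\Omega(d)}$ calls per round.

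## 1 Introduction

### 1.1 Motivation

In a quantum zero-sum game, Alice and Bob each send a $d$-qubit state to a referee, whose joint measurement determines what Bob pays Alice. Jain and Watrous [2] computed additive $\epsilon$-equilibria of such games in $O(d/\epsilon^2)$ iterations. Vasconcelos, Vlatakis-Gkaragkounis, Mertikopoulos, Piliouras and Jordan [1] recast the referee's feedback as a gradient and obtained $O(d/\epsilon)$ iterations with OMMWU.

Both guarantees measure error against the largest payoff. They say little when payoffs are nonnegative and the value is small, as when the payoff is the probability of a rare event. The same issue arises for the positive semidefinite program
$$\max\{\operatorname{Tr}X:\ \Phi(X)\preceq I,\ X\succeq0\},$$
whose optimum is the reciprocal of the value of a game. In these settings one wants error $\epsilon$ times the value. The analysis of [1] then gives $O(dW/\epsilon)$ iterations, and the width $W$ can be exponential in $d$.

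### 1.2 Prior Work

For classical games with nonnegative payoffs, Luby and Nisan [3] showed that no dependence on the width is needed. Diakonikolas and Kornowski [4] recently achieved $\tilde O(1/\epsilon)$ gradient calls, with a nearly matching deterministic lower bound. Width-independent methods also exist for semidefinite programs whose packing variable is a vector [5–7]. This is the case of a classical Bob.

Su, Vlatakis-Gkaragkounis and Xiong [8] proved lower bounds for the optimistic methods of [1] on one-qubit games. Lower bounds for arbitrary algorithms are known for linear equations [9], Euclidean saddle points [10], and matrix games, both deterministic [11] and randomized [12]. Round lower bounds for parallel convex optimization go back to Nemirovski [13]. To our knowledge, no published lower bound for the quantum gradient oracle grows with the width. We therefore ask:

> **How far can the width dependence of OMMWU be improved, if randomization and parallel queries are allowed?**

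### 1.3 Our Contributions and Methodology

Section 2 gives the precise definitions. Our main result is the following.

**Theorem 1 (Main Result).** *There is an absolute constant $C$ with the following property. Let $0<\epsilon\le1/16$, $W\ge C$, $q\ge1$ and $d\ge C\log(qW/\epsilon)$. Consider any randomized algorithm making at most $\sqrt W/(C\epsilon)$ rounds of $q$ gradient calls. On some $d$-qubit positive game of width $W$, it outputs an $\epsilon$-optimal strategy for Bob with probability at most $1/100$.*

Taking $W$ and $q$ to be small powers of $2^d$ gives an exponential separation from classical games.

**Corollary 2 (No Width-Independent Method).** *There is $c>0$ such that, for all large $d$, finding a relative $\frac1{16}$-Nash equilibrium of every $d$-qubit positive game with probability $2/3$ requires $2^{cd}$ rounds, even with $2^{cd}$ gradient calls per round.*

The lower bound is attained, up to lower-order factors, without randomness or parallelism.

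**Theorem 3 (Matching Algorithm).** *For $0<\epsilon\le1$ and $W\ge1$, a deterministic algorithm finds a relative $\epsilon$-Nash equilibrium of any $d$-qubit positive game of width $W$ using*
$$O\!\left(\frac{\sqrt W}{\epsilon}\,\big(d+\log\tfrac1\epsilon\big)^{3/2}\log^2\tfrac{2dW}{\epsilon}\right)$$
*gradient calls.*

**Methodology.** The hard game rewards Bob for finding the endpoint of a chain $z_t=O_tz_{t-1}$ of $T=\Theta(\sqrt W/\epsilon)$ unknown unitaries. Encoding such a chain in a linear system is the history-state idea used in [14]. Following it is a continuous form of pointer chasing [15].

The difficulty is that one exact gradient contains $4^d$ numbers, enough to reveal an entire unitary. We therefore add a random *mask* to the observable. The mask is positive semidefinite with high probability and barely changes any expected payoff, but it blurs every gradient.

**Proof Insights.** We split each query into its few large eigenvalues and a remainder of small operator norm. We reveal the unitaries exactly on the large part, which advances the algorithm by one link per round. Under the mask, the remainder has little effect on the likelihood of a rank-two change to a unitary. The unexplored links therefore stay nearly uniform. This resembles the density-restoring step in lifting theorems [16].

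The algorithm combines matrix multiplicative weights with a proximal step on a square root of Bob's state. It draws on inexact proximal methods [17] and matrix factorization [18].

### 1.4 Paper Organization

Section 2 fixes the model. Section 3 constructs the hard games, and Section 4 proves Theorem 1. Section 5 proves Theorem 3, and Section 6 discusses open problems. The construction of the mask is in the Appendix.

## 2 Preliminaries

### 2.1 Positive Quantum Games

Let $N=2^d$, and let $\mathcal H$ be the real Euclidean space of $N\times N$ Hermitian matrices. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for Schatten norms. The orthogonal projector onto a subspace $E$ is $P_E$.

A game is a Hermitian observable $U$ on $\mathbb C^N\otimes\mathbb C^N$. Alice maximizes, and Bob minimizes, $u(\alpha,\beta)=\operatorname{Tr}[U(\alpha\otimes\beta)]$ over density matrices. Put
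$$\Phi(\beta)=\operatorname{Tr}_{\mathcal B}[U(I\otimes\beta)],\qquad \Phi^*(\alpha)=\operatorname{Tr}_{\mathcal A}[U(\alpha\otimes I)].$$
The value is $v=\min_\beta\lambda_{\max}(\Phi(\beta))=\max_\alpha\lambda_{\min}(\Phi^*(\alpha))$.

**Definition 1.** A game is *positive of width $W$* if $U\succeq0$, $v\ge1$, and $u(\alpha,\beta)\le W$ for all states. A state $\beta$ is *$\epsilon$-optimal* if $\lambda_{\max}(\Phi(\beta))\le(1+\epsilon)v$. A pair $(\alpha,\beta)$ is a *relative $\epsilon$-Nash equilibrium* if
$$\lambda_{\max}(\Phi(\beta))\le(1+\epsilon)\lambda_{\min}(\Phi^*(\alpha)).$$

The condition $v\ge1$ only fixes the scale. Bob's strategy in a relative $\epsilon$-Nash equilibrium is $\epsilon$-optimal.

The width bounds the Lipschitz constant of $\Phi$ from trace norm to operator norm, which is the parameter that sets the step size in [1]. It is defined by expected payoffs, and $\|U\|$ may be much larger.

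### 2.2 The Gradient Oracle

A *gradient call* submits $(\alpha,\beta)$ and receives $\Phi(\beta)$ and $\Phi^*(\alpha)$ exactly. In the lower bound, $\alpha$ and $\beta$ may be arbitrary Hermitian matrices. The $q$ calls of a round may depend on all earlier rounds and on private randomness. Computation between rounds is unrestricted.

### 2.3 Standard Facts

The first three facts hold with absolute constants $C_0\ge1$ and $c>0$; see [19].

- **(F1)** An $a\times b$ standard complex Gaussian matrix has norm at most $C_0(\sqrt a+\sqrt b)$ with probability at least $1-2e^{-\max(a,b)}$. A standard Gaussian element of $\mathcal H$ has norm at most $C_0\sqrt N$ with probability at least $1-2e^{-N}$.
- **(F2)** If $w$ is uniform on the unit sphere of $\mathbb C^m$ and $f$ is 1-Lipschitz, then $\Pr[f(w)>\mathbb Ef+x]\le2e^{-cmx^2}$.
- **(F3)** For independent standard complex Gaussian vectors $g_1,\dots,g_r$ and a fixed matrix $A$,
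$$\Pr\Big[\Big|\tfrac1r\textstyle\sum_jg_j^\dagger Ag_j-\operatorname{Tr}A\Big|>x|A|\Big]\le4e^{-cr\min(x,x^2)}.$$
- **(F4)** For $p\ge2$, $\ \frac12(\|P+H\|_p^2+\|P-H\|_p^2)\le\|P\|_p^2+(p-1)\|H\|_p^2$ [20]. Hence the second derivative of $\|\cdot\|_p$ at $P\succ0$ in direction $H$ is at most $(p-1)\|H\|_p^2/\|P\|_p$.
- **(F5)** Let $f$ be $\mu$-strongly convex and $\Lambda$-smooth on a Euclidean ball of radius 3. Nesterov's method [21], with restarts, comes within distance $\delta\le1$ of the minimizer using $O(\sqrt{\Lambda/\mu}\,\log(2/\delta))$ gradients at points of the ball.

## 3 A Hard Family of Games

Throughout Sections 3 and 4, set
$$\kappa=16\epsilon,\qquad s=\frac{\sqrt W}4,\qquad T=\Big\lfloor\frac s{6\kappa}\Big\rfloor,\qquad n=\Big\lfloor\frac{N-1}T\Big\rfloor .$$
Under the hypotheses of Theorem 1 with $C$ large, we have $\kappa\le1$, $T\ge3$ and $n\ge N/(2T)$.

### 3.1 A Chain of Unitaries

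Split each player's coordinates into one distinguished coordinate, $T$ blocks of size $n$, and unused coordinates. Call the distinguished basis vector $a$ for Alice and $e$ for Bob. For a vector $x$ on Bob's side, write $x_0=e^\dagger x$ and let $x_1,\dots,x_T$ be its blocks.

Fix a unit vector $z_1\in\mathbb C^n$. Let $O_2,\dots,O_T$ be independent Haar-random $n\times n$ unitaries, and put $z_t=O_tz_{t-1}$. Define a map $B$ into Alice's $T$ blocks by
$$(Bx)_1=x_1-\frac{x_0z_1}{\sqrt T},\qquad (Bx)_t=x_t-O_tx_{t-1}\quad(2\le t\le T).$$
Let $K=ae^\dagger+sB$. Since $\|B\|\le2$, we have $\|K\|^2\le2+W/2\le W$. With $|K\rangle\!\rangle=\sum_{ij}K_{ij}|i\rangle|j\rangle$, define
$$U_0=I\otimes\big(I+\kappa(I-ee^\dagger)\big)-aa^\dagger\otimes ee^\dagger+|K\rangle\!\rangle\langle\!\langle K| ,$$
and let $\Phi_0$ be its gradient map.

**Lemma 1 (Good Strategies Reveal the Endpoint).** *The observable $U_0$ is positive semidefinite, its expected payoffs are at most $W-1$, and its value lies in $[1,1+\kappa/2]$. Suppose a state $\beta$ satisfies $\lambda_{\max}(\Phi_0(\beta))\le1+3\kappa/4$. Put $x=\beta^\top e$ and $R=\operatorname{span}(x_T)$. Then $|P_Rz_T|\ge\sqrt3/2$.*

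*Proof.* Positivity follows from $aa^\dagger\otimes ee^\dagger\preceq I$. Expected payoffs are at most $2+\|K\|^2\le W-1$.

For any state $\beta$, write $X=\beta^\top$, $x=Xe$ and $h=Bx$. Then $x_0\in[0,1]$ and
$$\Phi_0(\beta)=\big(1+\kappa(1-x_0)\big)I+s(ah^\dagger+ha^\dagger)+s^2BXB^\dagger .$$
The range of $B$ is orthogonal to $a$. Testing against $(a+h/|h|)/\sqrt2$, or against $a$ if $h=0$, gives
$$\lambda_{\max}(\Phi_0(\beta))\ge1+\kappa(1-x_0)+s|h|. \tag{1}$$
So the value is at least 1. The unit vector $\psi=2^{-1/2}(1;z_1/\sqrt T,\dots,z_T/\sqrt T)$ satisfies $B\psi=0$. Choosing $X=\psi\psi^\dagger$ shows that the value is at most $1+\kappa/2$.

Under the hypothesis, (1) gives $x_0\ge1/4$ and $|h|\le3\kappa/(4s)\le1/(8T)$. The $O_t$ are isometries, so telescoping along the chain yields
$$\Big|x_T-\frac{x_0z_T}{\sqrt T}\Big|\le\sum_t|h_t|\le\sqrt T\,|h|\le\frac{x_0}{2\sqrt T}.$$
Thus $z_T$ is within distance $1/2$ of $R$. ∎

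### 3.2 A Positive Gaussian Mask

Isotropic Gaussian noise of bounded operator norm has standard deviation $O(1/N)$ in each direction, which is too little for our argument. However, gradient calls only probe observables of low *Schmidt rank*. This is the least number of terms in a decomposition $F=\sum_iA_i\otimes B_i$ with $A_i,B_i\in\mathcal H$. We can put much more noise in all such directions at once.

**Lemma 2 (Mask).** *There are absolute constants $L_0,c_1>0$ with the following property. For $L\ge L_0$ and $N\ge L^{40}$, there is a Gaussian random element $\mathcal N$ of $\mathcal H\otimes\mathcal H$, with nonzero mean, such that:*

1. *With probability at least $1/2$, $\mathcal N\succeq0$ and $\operatorname{Tr}[\mathcal N(\alpha\otimes\beta)]\le8$ for all states $\alpha,\beta$.*
2. *$\operatorname{Var}\operatorname{Tr}[F\mathcal N]\ge c_1L|F|^2/N^2$ for every $F$ of Schmidt rank at most $L/4$.*

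The proof is in the Appendix. Our random game is
$$U=U_0+\tfrac\epsilon4\,\mathcal N,$$
with $\mathcal N$ independent of the unitaries. Call it *valid* when the event in item 1 holds.

In a valid game the mask adds between $0$ and $\kappa/8$ to each expected payoff. So $U$ is positive of width $W$, and $v\le1+5\kappa/8$. Since $(1+\epsilon)(1+5\kappa/8)\le1+3\kappa/4$, every $\epsilon$-optimal $\beta$ satisfies the hypothesis of Lemma 1.

### 3.3 Parameters

By (F2), there is an absolute constant $C_1\ge1$ with the following property. Let $w$ be uniform on the unit sphere of a subspace of $\mathbb C^n$ of dimension at least $n/2$. If $\dim R\le\eta n$, then $\mathbb E|P_Rw|^2\le2\eta$ and
$$\Pr\big[|P_Rw|>C_1\sqrt\eta\big]\le2e^{-3\eta n}. \tag{2}$$
With a sufficiently large absolute constant $C_2$, set
$$\delta=\frac1{4T},\quad \eta=\frac{\delta^2}{C_1^2},\quad \theta=\frac\eta{8qT^2},\quad k=\theta N,\quad L=\Big\lceil\frac{C_2W^2}{\epsilon^2\theta^3}\Big\rceil,\quad \sigma^2=\frac{c_1\epsilon^2L}{32N^2}.$$
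The number $L$ is polynomial in $qW/\epsilon$, so the hypothesis on $d$ ensures $N\ge L^{40}$. These choices also give
$$L\ge 8qT,\qquad 2qTk\le\eta n,\qquad b:=\frac W{\sigma\sqrt{kN}}\le\frac\theta{C_0+1}. \tag{3}$$

## 4 Lower Bound Analysis

We show that $T-2$ rounds do not suffice. If the algorithm is undefined on some transcripts of invalid games, extend it arbitrarily.

### 4.1 From Exact to Noisy Feedback

A *noisy call* submits $X,Y\in\mathcal H$ with $|X|=|Y|=1$ and receives
$$KXK^\dagger+\sigma\xi,\qquad K^\dagger YK+\sigma\xi',$$
where $\xi,\xi'$ are fresh standard Gaussian elements of $\mathcal H$. Up to transposition and known terms, these are the gradients of $U_0$ with added noise.

**Lemma 3 (Simulation).** *An algorithm making $T-2$ rounds of $q$ exact calls to $U$ can be simulated with $T-2$ rounds of $q$ noisy calls. For every fixed $O_2,\dots,O_T$, the two outputs have the same distribution.*

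*Proof.* Fix the algorithm's random seed. Let $\mathcal A_\tau,\mathcal B_\tau\subseteq\mathcal H$ be the spans of its queries for Alice and for Bob through round $\tau$. By adding queries, we may assume that each span gains exactly $q$ dimensions per round. The answers through round $\tau$ are equivalent to the orthogonal projection of $U$ onto
$$\mathcal V_\tau=\mathcal A_\tau\otimes\mathcal H+\mathcal H\otimes\mathcal B_\tau .$$
Every element of $\mathcal V_\tau$ has Schmidt rank at most $2qT\le L/4$. Let $\Gamma$ be the covariance form of $\frac\epsilon4\mathcal N$. By Lemma 2, $\Gamma\succeq2\sigma^2I$ on $\mathcal V_\tau$, whatever the queries are.

Write $\mathcal A'=\mathcal A_\tau\ominus\mathcal A_{\tau-1}$ and $\mathcal B'=\mathcal B_\tau\ominus\mathcal B_{\tau-1}$. Then
$$\mathcal V_\tau\ominus\mathcal V_{\tau-1}=(\mathcal A'\otimes\mathcal B_{\tau-1}^\perp)\oplus(\mathcal A_\tau^\perp\otimes\mathcal B').$$
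Noisy calls on orthonormal bases of $\mathcal A'$ and $\mathcal B'$ therefore give the projection of $U_0$ onto this space, plus isotropic noise of variance $\sigma^2$.

The simulator adds the known mean of the mask and a further vector $\zeta_\tau$, and passes the sum to the algorithm. It draws $\zeta_\tau$ from its conditional law given $\zeta_1,\dots,\zeta_{\tau-1}$, under the centered Gaussian on $\mathcal V_\tau$ with covariance $\Gamma-\sigma^2I$.

To compare the two experiments, record each new projection in orthonormal coordinates chosen from the past. A transcript $y$ determines the final subspace $\mathcal V(y)$ and the coordinates $m(y)$ of $U_0+\frac\epsilon4\mathbb E\mathcal N$ in it. Let $\varphi_\Sigma$ denote the centered Gaussian density with covariance $\Sigma$ on $\mathcal V(y)$.

Each subspace is determined by earlier answers, so the chain rule shows that the real transcript has density $\varphi_\Gamma(y-m(y))$. For the same reason, the simulated pair $(y,\zeta)$ has density
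$$\varphi_{\sigma^2I}(y-m(y)-\zeta)\,\varphi_{\Gamma-\sigma^2I}(\zeta).$$
Integrating over $\zeta$ with $y$ fixed gives $\varphi_\Gamma(y-m(y))$. ∎

From now on we consider noisy calls. We fix all private randomness, including the simulator's.

### 4.2 Revealing the Heavy Directions

The *heavy subspace* of a query $X$ or $Y$ is spanned by its eigenvectors with eigenvalue larger than $k^{-1/2}$ in absolute value. It has dimension at most $k$. In each round we give the algorithm extra information, in three stages.

1. **Forward stage.** For each $t$, reveal $O_t$ on the block-$(t-1)$ components of the heavy subspaces of the round's $X$'s.
2. **Backward stage.** For each $t$, reveal $O_t^\dagger$ on the block-$t$ components of the heavy subspaces of the round's $Y$'s.
3. **Answers.** Return the noisy answers.

At any time, the exact information amounts to knowing each $O_t$ on a subspace $E_t$. By (3), $\dim E_t\le2qTk\le\eta n$. Let $\mu_t$ be Haar measure conditioned on these known values.

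Let $y_j$ be the noisy answers so far, and let $S_j(O)$ be their noiseless values as functions of $O=(O_2,\dots,O_T)$. Given the history, $O$ has density proportional to $e^{\ell(O)}$ with respect to $\bigotimes_t\mu_t$, where
$$\ell(O)=-\frac1{2\sigma^2}\sum_j|y_j-S_j(O)|^2 .$$
This follows by induction on the stages. An exact reveal, on a subspace determined by the history, conditions the reference measure. A noisy answer multiplies the density by its Gaussian likelihood.

Call $O$ *plausible* if $\|y_j-S_j(O)\|\le\sigma C_0\sqrt N$ for all $j$. Let $\mathcal G$ be the event that the true $O$ is plausible throughout. By (F1), $\Pr[\mathcal G^c]\le4qTe^{-N}$.

**Lemma 4 (Stability of the Likelihood).** *Let $O$ and $O'$ both agree with the exact information, and let $O$ be plausible. Suppose they differ only at one index $t$, with $\operatorname{rank}(O_t'-O_t)\le2$. Then $|\ell(O')-\ell(O)|\le\eta n$.*

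*Proof.* Let $D=K'-K$ be the resulting change in $K$. It has rank at most 2 and norm at most $2s$, so $\|D\|_1\le\sqrt W$.

The map $D$ vanishes on the heavy subspace of every answered $X$. Hence $\|DX\|_1\le\sqrt{W/k}$, and
$$\|K'XK'^\dagger-KXK^\dagger\|_1=\|DXK'^\dagger+KXD^\dagger\|_1\le2W/\sqrt k .$$
The same bound holds for each answered $Y$, because $D^\dagger$ vanishes on its heavy subspace.

Expand the square in $\ell$ and use the duality of the trace and operator norms. Each of the at most $2qT$ terms changes by at most
$$\frac{C_0\sqrt N}\sigma\cdot\frac{2W}{\sqrt k}+\frac{2W^2}{\sigma^2k}=2N(C_0b+b^2)\le2N\theta ,$$
where the last step uses (3). The total is at most $4qTN\theta=\eta N/(2T)\le\eta n$. ∎

### 4.3 Unexplored Directions Stay Hidden

**Lemma 5 (Freshness).** *Fix a stage and an index $2\le t\le T$. Let $R\subseteq\mathbb C^n$ be determined by the history, with $\dim R\le\eta n$. The probability that $\mathcal G$ holds and*
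$$|P_R\,O_t\,P_{E_t^\perp}z_{t-1}|>\delta$$
*is at most $2e^{-\eta n}$.*

*Proof.* Condition on the history and on all $O_j$ with $j\ne t$. This fixes $x=P_{E_t^\perp}z_{t-1}$, and we may assume $x\ne0$. Under $\mu_t$, the vector $w=O_tx/|x|$ is uniform on the unit sphere of $F=(O_tE_t)^\perp$. This is a known subspace of dimension at least $n/2$.

Fix a unit vector $w_0\in F$. Put $g(w_0)=I$, and for $w\neq w_0$ put
$$g(w)=I-\frac{(w_0-w)(w_0-w)^\dagger}{1-w^\dagger w_0}.$$
This matrix is unitary, fixes $F^\perp$, and sends $w_0$ to $w$.

Write $O_t=g(w)O^\circ$. Under $\mu_t$ and given $w$, the matrix $O^\circ$ is Haar-distributed subject to the known values on $E_t$ and to $O^\circ x/|x|=w_0$. This law does not depend on $w$, so $w$ and $O^\circ$ are independent under $\mu_t$.

Condition also on $O^\circ$. The posterior of $w$ then has density proportional to $e^\ell$ with respect to the uniform measure. Any two choices of $w$ give unitaries that differ by rank at most 2.

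If no choice of $w$ makes $O$ plausible, then $\mathcal G$ fails. Otherwise, Lemma 4 shows that $\ell$ varies by at most $2\eta n$ over the sphere, so the posterior density is at most $e^{2\eta n}$. By (2), $|P_Rw|>\delta$ then has probability at most $2e^{-\eta n}$. Since $|x|\le1$, the lemma follows. ∎

Put $a_t=|P_{E_t}z_{t-1}|$. Split $z_{t-1}$ along $E_t$ and $E_t^\perp$. On $\mathcal G$, and outside the exceptional event of Lemma 5, we obtain
$$|P_Rz_t|\le a_t+\delta. \tag{4}$$

### 4.4 Proof of Theorem 1

We apply Lemma 5 at most $2T^2$ times. Assume that $\mathcal G$ holds and that none of the exceptional events occurs. This fails with probability at most $4qTe^{-N}+4T^2e^{-\eta n}\le1/200$.

We claim that after $\tau$ rounds,
$$a_t\le2\tau\delta\qquad\text{for all }t\ge\tau+2. \tag{5}$$
For $\tau=0$, every $E_t$ is zero. Assume (5) after round $\tau$, and let $t\ge\tau+3$.

*Forward stage.* The enlarged subspace $E_t'$ is determined by the history at the end of round $\tau$. Applying (4) at index $t-1$ with $R=E_t'$ gives
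$$|P_{E_t'}z_{t-1}|\le a_{t-1}+\delta\le(2\tau+1)\delta .$$

*Backward stage.* Suppose $O_t^\dagger$ is to be revealed on $Q$. Put $R=(O_tE_t'+Q)\ominus O_tE_t'$, which is determined by the history after the forward stage. The new known subspace is the orthogonal sum $E_t'\oplus O_t^\dagger R$. Since $R\perp O_tE_t'$, Lemma 5 gives
$$|P_{O_t^\dagger R}\,z_{t-1}|=|P_RO_tz_{t-1}|=|P_RO_tP_{E_t'^\perp}z_{t-1}|\le\delta .$$
The answers do not change the known subspaces, so (5) holds after round $\tau+1$.

After $T-2$ rounds, the output $\beta$ determines the subspace $R$ of Lemma 1, which has dimension at most one. By (4) and (5),
$$|P_Rz_T|\le(2T-3)\delta<\tfrac12 .$$
By Lemma 3, this also holds with probability at least $199/200$ for the original algorithm on the random game $U$.

On a valid game, an $\epsilon$-optimal output has $|P_Rz_T|\ge\sqrt3/2$. Validity has probability at least $1/2$, so the success probability conditioned on validity is at most $1/100$. Some fixed valid game therefore has success probability at most $1/100$. Finally, $T-2\ge\sqrt W/(C\epsilon)$ for large $C$. ∎

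## 5 A Matching Algorithm

### 5.1 The Threshold Test

Let $U\succeq0$ have expected payoffs at most $W\ge1$, and let $0<\delta\le1/3$. We give a test that returns one of two certificates:

- a state $\beta$ with $\Phi(\beta)\preceq I$; or
- a state $\alpha$ with $\Phi^*(\alpha)\succeq(1-\delta)I$.

Write $\Psi(X)=\Phi(X)-\operatorname{Tr}(X)I$, so that $\Psi^*(Y)=\Phi^*(Y)-\operatorname{Tr}(Y)I$.

> **Algorithm 1 (Threshold Test).** Set $\delta'=\delta/12$, $\ p=\lceil\log_2(20N/\delta')\rceil$, $\ m=\lceil(40+8\ln N)/\delta\rceil$ and $S_1=20I$.
>
> For $t=1,\dots,m$:
>
> 1. Let $\rho_t$ be the state proportional to $\exp(-\frac14\sum_{j<t}G_j)$.
> 2. Find an $N\times N$ matrix $Z_t$ with $|Z_t|\le3$ and $|\nabla f_t(Z_t)|\le\delta'$, where
> $$f_t(Z)=\|S_t+\Psi(ZZ^\dagger)\|_p+4|Z-\rho_t^{1/2}|^2 .$$
> 3. Set $X_t=Z_tZ_t^\dagger$, $\ P_t=S_t+\Psi(X_t)$, $\ Y_t=(P_t/\|P_t\|_p)^{p-1}$ and $G_t=\Psi^*(Y_t)$.
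> 4. If $\lambda_{\max}(P_t)<20$, return the state $\beta\propto\sum_{j\le t}X_j$.
> 5. Obtain $S_{t+1}$ from $P_t$ by raising all eigenvalues below 10 to 10.
>
> Return the state $\alpha\propto\sum_tY_t$.

### 5.2 Convergence Analysis

**Lemma 6 (Cost of a Step).** *Step 2 takes $O(\sqrt{pW}\log(pW/\delta'))$ gradient calls.*

*Proof.* Drop the index $t$ and put $R=\rho^{1/2}$. For $|Z|\le3$, define $P$, $Y$ and $G$ from $Z$ as in Step 3. Since $S\succeq10I$, we have $P\succeq I+\Phi(ZZ^\dagger)$.

The matrix $Y\succeq0$ has unit norm in the Schatten norm dual to $\|\cdot\|_p$. Hence $1\le\operatorname{Tr}Y\le N^{1/p}\le2$ and $-2I\preceq G\preceq2WI$. With respect to the inner product $\langle A,B\rangle=\operatorname{Re}\operatorname{Tr}A^\dagger B$,
$$\nabla f(Z)=2GZ+8(Z-R).$$
Evaluating this takes two gradient calls.

Fix a direction $\Delta$ and put $H=\Psi(Z\Delta^\dagger+\Delta Z^\dagger)$. The second derivative of $f$ in direction $\Delta$ is
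$$D^2\|\cdot\|_p(P)[H,H]+2\langle\Delta,G\Delta\rangle+8|\Delta|^2\ \ge\ 4|\Delta|^2 .$$
For an upper bound, note that $\pm(Z\Delta^\dagger+\Delta Z^\dagger)\preceq\lambda ZZ^\dagger+\lambda^{-1}\Delta\Delta^\dagger$ for every $\lambda>0$. Applying the positive map $\Phi$ and optimizing $\lambda$ gives
$$\|\Phi(Z\Delta^\dagger+\Delta Z^\dagger)\|\le2\sqrt{W\|P\|_p}\,|\Delta| .$$
The trace term in $H$ has norm at most $6|\Delta|$. Hence $\|H\|_p\le2\|H\|\le16\sqrt{W\|P\|_p}\,|\Delta|$. By (F4), $f$ is $O(pW)$-smooth on the ball.

At the minimizer $Z_*$ over the ball, $\langle\nabla f(Z_*),Z_*\rangle\le0$. This gives $4|Z_*|^2\le8|Z_*|$, so $|Z_*|\le2$. Thus $Z_*$ is interior and $\nabla f(Z_*)=0$. Now apply (F5) with target distance of order $\delta'/(pW)$. ∎

**Lemma 7 (Correctness).** *Algorithm 1 returns one of the two certificates.*

*Proof.* Since $S_{t+1}\succeq P_t$, we have $P_t\succeq20I+\Psi(\sum_{j\le t}X_j)$. If Step 4 returns, then $\Psi(\sum_{j\le t}X_j)\prec0$. The sum is therefore nonzero, and $\Phi(\beta)\prec I$.

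Suppose Step 4 never returns. Put $u_t=\langle Y_t,\Psi(X_t)\rangle=\langle Z_t,G_tZ_t\rangle$.

*Alice's side.* Hölder's inequality gives $\|P_t\|_p=\langle Y_t,P_t\rangle\le\|S_t\|_p+u_t$. Also $\|S_{t+1}\|_p^p\le\|P_t\|_p^p+10^pN$ and $\|P_t\|_p\ge20$. Concavity of the $p$-th root then gives
$$\|S_{t+1}\|_p\le\|P_t\|_p+20N2^{-p}\le\|P_t\|_p+\delta'.$$
Telescoping from $\|S_1\|_p\le40$ yields
$$\sum_tu_t\ge-20-m\delta'. \tag{6}$$

*Bob's side.* Drop the index $t$. The residual $E=(G+4I)Z-4R$ equals $\frac12\nabla f(Z)$, so $|E|\le\delta'$. Put
$$x=\langle R,Z\rangle,\qquad \mu=\operatorname{Tr}[\rho(I+G/4)^{-1}].$$
Since $G+4I\succeq2I$, we have $|x-\mu|\le\delta'/2$. Using $|Z|\ge|x|$ and $x-x^2\le1-x$,
$$u=4x-4|Z|^2+\langle Z,E\rangle\le4(1-x)+3\delta'\le4(1-\mu)+5\delta' .$$
Moreover $e^{-G/4}\preceq(I+G/4)^{-1}$, so
$$\operatorname{Tr}[\rho\,e^{-G/4}]\le\mu\le e^{-(u-5\delta')/4}.$$
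Applying the Golden–Thompson inequality at each step gives
$$\operatorname{Tr}\exp\Big(-\tfrac14\sum_tG_t\Big)\le N\exp\Big(-\tfrac14\sum_t(u_t-5\delta')\Big).$$
Together with (6), this shows
$$\lambda_{\min}\Big(\sum_tG_t\Big)\ge-20-4\ln N-6m\delta'\ge-m\delta .$$
Finally, $\sum_tG_t=\Psi^*(\sum_tY_t)$ and $\operatorname{Tr}\sum_tY_t\ge m$. Hence $\Phi^*(\alpha)\succeq(1-\delta)I$. ∎

**Proof of Theorem 3.** Take $\delta=\epsilon/3$ and thresholds $\tau_j=(1+\delta)^j$ for $-1\le j\le J$, where $J$ is least with $\tau_J\ge W$. Each game $U/\tau_j$ has expected payoffs at most $2W$, so the test applies to it.

At $j=-1$ the test must return Alice's certificate, because $v\ge1$. At $j=J$, any state is a certificate for Bob. Bisection therefore finds an index $j$ and states $\alpha,\beta$ with
$$\Phi^*(\alpha)\succeq(1-\delta)\tau_jI,\qquad \Phi(\beta)\preceq\tau_{j+1}I .$$
The ratio of these bounds is $(1+\delta)/(1-\delta)\le1+\epsilon$.

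Bisection uses $O(\log(2W/\epsilon))$ tests. Each has $O(d/\epsilon)$ steps with $p=O(d+\log(1/\epsilon))$. Lemma 6 gives the stated number of calls. ∎

## 6 Discussion

For relative error in positive games, the bound of [1] admits a second quadratic speedup, from $W$ to $\sqrt W$. In the regime of Theorem 1, randomization and parallel calls improve on Theorem 3 by at most a factor polynomial in $d$ and $\log(W/\epsilon)$. Several questions remain open.

1. **Number of Qubits.** We did not optimize $C$, and the exponent in Corollary 2 is small. What is the best exponent for randomized algorithms?
2. **Operator-Norm Width.** Our hard games have $\|U\|\gg W$. Since $\|U\|\le\operatorname{Tr}U\le N^2W$, Theorem 1 at fixed $\epsilon$ and $q$ still gives a lower bound polynomial in $\|U\|/v$. It does not identify the optimal exponent for that parameter.
3. **Estimating the Value.** Our lower bound concerns finding Bob's strategy. Does it hold for algorithms that only output the value?
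4. **Other Forms of Access.** The theorem does not cover algorithms that read the entries of $U$ or that query gradients in superposition.

## Appendix: Construction of the Mask

Let $r=\lceil N^2/L\rceil$. Let $J_1,J_2$ be independent $N^2\times r$ matrices with independent complex Gaussian entries of variance $1/r$. Put $M_i=J_iJ_i^\dagger$ and $\Delta_i=M_i-I$. By (F1), $\|M_2\|\le4C_0^2L$ with probability at least $0.9$.

**Lemma 8.** *Let $L$ be sufficiently large and $N\ge L^{40}$. Fix a matrix $V$ with $\|V\|\le4C_0^2L$, and let $\Delta$ be $\Delta_1$ or $\Delta_2$. With probability at least $0.9$, the form*
$$Q(X_1,X_2,X_3,X_4)=\operatorname{Tr}[(X_1\otimes X_2)\,\Delta\,(X_3\otimes X_4)\,V]$$
*satisfies $|Q|\le1/L$ whenever all four arguments lie in the Frobenius unit ball $\mathfrak B$ of $\mathcal H$.*

*Proof.* We have $Q=\operatorname{Tr}[\Delta A]$ with $A=(X_3\otimes X_4)V(X_1\otimes X_2)$. So (F3) controls $Q$ for each fixed tuple.

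Let $\mathfrak S=\{X\in\mathfrak B:\|X\|\le L^{-4}\}$, and let $\mathfrak T$ be the trace-norm unit ball of $\mathcal H$. Splitting the spectrum at $L^{-4}$ writes each $X\in\mathfrak B$ as the sum of an element of $\mathfrak S$ and an element of $\mathfrak B\cap L^4\mathfrak T$. Split the four arguments one at a time. Then $Q$ is a sum of four terms with one argument in $\mathfrak S$ and the others in $\mathfrak B$, plus one term with all arguments in $L^4\mathfrak T$.

*Terms with an argument in $\mathfrak S$.* Each of $\mathfrak B$ and $\mathfrak S$ has a $\frac12$-net in its own norm with at most $5^{N^2}$ points. Each body lies in twice the convex hull of its net.

For a tuple of net points with one entry in $\mathfrak S$, we have $|A|\le L^{-4}\|V\|\le4C_0^2L^{-3}$. By (F3), $|Q|>1/(128L)$ has probability at most $4e^{-c'LN^2}$, for an absolute constant $c'>0$. For large $L$, a union bound covers all $4\cdot5^{4N^2}$ tuples. By multilinearity, these four terms total at most $4\cdot16/(128L)=1/(2L)$.

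*The remaining term.* The ball $\mathfrak T$ lies in twice the convex hull of the matrices $\pm xx^\dagger$, where $x$ ranges over a $\frac14$-net of the unit sphere of $\mathbb C^N$. There are at most $2\cdot9^{2N}$ such matrices.

For a tuple of them, $|A|\le4C_0^2L$. By (F3), $|Q|>L^{-17}/32$ has probability at most
$$4e^{-c'N^2L^{-37}}\le4e^{-c'L^3N}.$$
A union bound again applies for large $L$. This term is then at most $L^{16}\cdot16\cdot L^{-17}/32=1/(2L)$. ∎

**Proof of Lemma 2.** Apply Lemma 8 to $(\Delta_1,I)$, to $(\Delta_2,I)$, and, conditionally on $J_2$, to $(\Delta_1,M_2)$. All three conclusions hold together with positive probability. Fix $J_1,J_2$ for which they do.

Taking $V=I$, $X_1=X_3=xx^\dagger$ and $X_2=X_4=yy^\dagger$ for unit vectors $x,y$ shows that each $M_i$ has expectation at most 2 on pure product states. The same then holds on all product states.

Let $F$ have Schmidt rank at most $L/4$. The singular value decomposition in $\mathcal H\otimes\mathcal H$ gives $F=\sum_i\lambda_iA_i\otimes B_i$, with $|A_i|=|B_i|=1$ and $(\sum_i|\lambda_i|)^2\le L|F|^2/4$. Therefore
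$$\operatorname{Tr}[FM_1FM_2]=|F|^2+\operatorname{Tr}[F\Delta_2F]+\operatorname{Tr}[F\Delta_1FM_2]\ge\tfrac12|F|^2. \tag{7}$$

Let $\Xi$ be an $r\times r$ matrix with independent complex Gaussian entries of variance $1/(4C_0^2r)$. Define
$$\mathcal N=\begin{pmatrix}J_1&J_2\end{pmatrix}\begin{pmatrix}I&\Xi\\ \Xi^\dagger&I\end{pmatrix}\begin{pmatrix}J_1^\dagger\\J_2^\dagger\end{pmatrix}.$$
This is a Gaussian element of $\mathcal H\otimes\mathcal H$ with mean $M_1+M_2$. By (F1), $\|\Xi\|\le1$ with probability at least $1/2$. On that event $0\preceq\mathcal N\preceq2(M_1+M_2)$, which proves item 1.

The random part of $\operatorname{Tr}[F\mathcal N]$ is $2\operatorname{Re}\operatorname{Tr}[\Xi J_2^\dagger FJ_1]$. By (7) and $r\le2N^2/L$, its variance is
$$\frac{|J_2^\dagger FJ_1|^2}{2C_0^2r}=\frac{\operatorname{Tr}[FM_1FM_2]}{2C_0^2r}\ge\frac{L|F|^2}{8C_0^2N^2}.$$
This proves item 2 with $c_1=1/(8C_0^2)$. ∎
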